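# How Many Noodles Does a Word Equation Need? Lower Bounds for Stabilisation (Technical Report)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cook likes to know how many noodles a dish needs before putting the pot on. We ask this about the stabilisation method of Blahoudek et al., which splits regular constraints into cases until their languages fit the word equations. Fix a system of constant-free equations, an inclusion graph for it, and an alphabet of at least two letters. Let the regular constraints range over automata with $m$ states. We associate a *cut number* $\kappa$ with the graph. If $\kappa$ is finite, then $\Theta(m^\kappa)$ stable cases are necessary and sufficient, in the worst case, to cover all solutions. If $\kappa$ is infinite, then $2^{\Omega(m/\log m)}$ cases are necessary, and some unsatisfiable constraint cannot be refuted by regular propagation and case splitting. We characterise finiteness of $\kappa$ through the minimal solutions of the length equations and show that testing it is in coNP. For a single equation, regular propagation and case splitting are complete under all regular constraints exactly when the equation is chain-free.

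## 1 Introduction

Word equations with regular constraints are the basis of string solving. Their satisfiability is PSPACE-complete [7], but practical solvers use simpler procedures than the general algorithms. One of these is *stabilisation*, introduced by Blahoudek et al. [5]. It gives every variable a regular language and refines the languages until they are *stable*, that is, until they satisfy certain inclusions between the sides of the equations. Each refinement splits the computation into cases called *noodles*. The procedure is complete for the chain-free fragment [1].

There are two natural ways to improve it. The first is to produce fewer cases. This matters especially when further constraints must be checked against all solutions of the equations, as in [6,11]. The second is to obtain completeness on more systems by refining more cleverly.

In this work, we bound both kinds of improvement. As in [5], equations contain only variables, and letters are expressed through regular constraints. We fix the equations and an alphabet of at least two letters, and take the worst case over all regular constraints with $m$-state automata. The results depend on one parameter, the *cut number* $\kappa$ of the chosen inclusions.

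- If $\kappa$ is finite, the least number of stable cases covering all solutions is $\Theta(m^\kappa)$. Otherwise it is at least $2^{\Omega(m/\log m)}$ (Theorem 2). These lower bounds hold however the cases are computed, and even if their languages are not regular.
- For every system with infinite $\kappa$, some unsatisfiable constraint has no refutation by regular propagation and case splitting. The same holds for every single equation that is not chain-free (Theorem 3). For single equations, the completeness theorem of [5] is therefore the best that such refinement allows.

Both results rest on a characterisation of finite cut numbers (Theorem 1). Fix the lengths of the variables, take a class of positions that must carry the same letter, and count its positions in each variable. The resulting vector solves the length equations. We prove that $\kappa$ is finite exactly when all these vectors are *minimal* solutions. It follows that a finite cut number is at most singly exponential in the size of the system.

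## 2 Overview

Consider the running example of [5], with its letter replaced by a variable $v$:
$$xyx=zu\ \land\ ww=xv .$$
Here stability asks for $\mathsf{Lang}(xyx)\subseteq\mathsf{Lang}(zu)$ and $\mathsf{Lang}(ww)\subseteq\mathsf{Lang}(xv)$. Suppose that a stable assignment contains two solutions in which $w,x,v,y,z,u$ have lengths $2,3,1,1,5,2$.

The language $\mathsf{Lang}(ww)$ contains the first value of $w$ followed by the second. Hence $\mathsf{Lang}(x)$ contains a word that follows the first solution for two letters and then switches to the second. We say that $x$ has a *forced cut* there. The other inclusion passes this cut, and the borders within $xyx$, on to $z$ and $u$:

```
w w|w w          x x|x|y|x x|x
x x|x v          z z|z|z|z u|u
```

There are five forced cuts, and no choice of lengths gives more. At each cut, an automaton can compare a value on its left with a value on its right, drawn from $\Omega(m)$ possibilities. Two solutions that differ in one of these values cannot share a stable assignment. Conversely, fixing an automaton state at each cut is enough to achieve stability. The optimum is therefore $\Theta(m^5)$.

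Cuts can also travel in a cycle. In $xz=zy$, giving $x,y,z$ the lengths $1,1,k$ forces $k-1$ cuts, so the cut number is infinite. Our characterisation detects this already at $k=1$. All three positions must then carry the same letter, and the vector $(1,1,1)=(1,1,0)+(0,0,1)$ is not minimal.

## 3 Preliminaries

*Sets and strings.* We fix a finite alphabet $\Sigma$ containing distinct letters $a,b$, and a set $\mathbb X$ of $n$ variables. The set $\mathbb N$ includes $0$, and $|w|_c$ counts the occurrences of $c$ in $w$. Automata are nondeterministic and $\epsilon$-free unless stated otherwise.

*String constraints.* A *system* $\mathcal E$ is a conjunction of $|\mathcal E|$ equations $s=t$ with distinct terms $s,t\in\mathbb X^*$. A *language assignment* $\mathsf{Lang}$ maps variables to languages and extends to terms by concatenation. It *refines* another assignment if it is contained in it variable by variable. It *contains* a string assignment $\nu$ if $\nu(x)\in\mathsf{Lang}(x)$ for all $x$. A *constraint* $\Phi$ consists of a system and a regular language assignment $\mathsf{Lang}_\Phi$. Its solutions are the solutions of the system contained in $\mathsf{Lang}_\Phi$.

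*Stability.* Following [5], an *inclusion graph* $G$ of $\mathcal E$ has as vertices one or both of the inclusions $s\subseteq t$ and $t\subseteq s$ for each equation $s=t$. It has an edge from $s\subseteq t$ to $s'\subseteq t'$ when $s$ and $t'$ share a variable. A vertex $s\subseteq t$ may appear without its converse only if

1. each variable of $t$ occurs exactly once among all right-hand sides of $G$, and
2. the vertex lies on no cycle.

Taking both inclusions of every equation gives the *two-way graph*. An assignment is *stable for $G$* if $\mathsf{Lang}(s)\subseteq\mathsf{Lang}(t)$ for every vertex $s\subseteq t$.

A system is chain-free exactly when it has an acyclic inclusion graph [5, Theorem 5]. For a single equation, this means that one side consists of variables occurring only once in the equation.

## 4 Cuts of Word Equations

### 4.1 Forced Cuts

A *length solution* is a vector $\ell\in\mathbb N^{\mathbb X}$ satisfying the *length equations* $\ell(s)=\ell(t)$, where $\ell$ extends additively to terms. We write $|\ell|=\sum_x\ell(x)$. A nonzero length solution is *minimal* if it is not the sum of two nonzero length solutions.

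Fix a length solution $\ell$. A *cut* is a pair $(x,i)$ with $0<i<\ell(x)$. A point $q\in\{0,\dots,\ell(s)\}$ of a side $s$ is a *border* if $q=\ell(u)$ for a prefix $u$ of $s$. Otherwise $q=\ell(u)+i$ for a unique prefix $ux$ and cut $(x,i)$, and we say that $q$ *shows* this cut. Given a set $F$ of cuts, a point is *$F$-marked* if it is a border or shows a cut of $F$.

The cuts *forced by $G$* form the least set $F$ such that, for each vertex $s\subseteq t$, every $F$-marked point of $s$ is also $F$-marked in $t$. Let $f_G(\ell)$ be their number. The *cut number* is
$$\kappa(G)=\sup_\ell f_G(\ell).$$
For the two-way graph we write $f(\ell)$ and $\kappa(\mathcal E)$. The choice of graph affects the value of the cut number but not its finiteness.

**Lemma 1.** *For every inclusion graph $G$ there is a constant $C_G$ such that $f_G(\ell)\le f(\ell)\le C_G\,(f_G(\ell)+n)$ for all length solutions $\ell$.*

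### 4.2 Finiteness of the Cut Number

We use the atom classes from the proof of the stability theorem in [5]. An *atom* of $\ell$ is a letter position of a variable. Two atoms are *opposite* if they occupy the same position on the two sides of an equation. The *atom classes* are the classes of the equivalence generated by this relation.

The *profile* of a class is the vector counting its atoms in each variable. It is a length solution, because the class occupies the same positions on both sides of every equation. Let $K(\ell)$ be the set of profiles of $\ell$. We say that $\ell'$ *dominates* $\ell$ if $K(\ell)\subseteq K(\ell')$.

Let $C$ be the cone of nonnegative real solutions of the length equations, let $V$ be its span, and let $d=\dim V$. A length solution is *full* if its profiles span $V$.

**Theorem 1.** *The following are equivalent for a system $\mathcal E$.*

1. *The cut number $\kappa(\mathcal E)$ is finite.*
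2. *For all length solutions $\ell$ and $p$, $\liminf_{k\to\infty}f(k\ell+p)/k=0$.*
3. *Every length solution on an extreme ray of $C$ is dominated by a full one.*
4. *Every profile of every length solution is minimal.*

*If they hold, then $\kappa(\mathcal E)\le n(N+1)^{|\mathcal E|}$, where $N$ is the largest length $|st|$ of an equation. Deciding whether they hold is in coNP.*

Lemma 1 and Theorem 1 are proved in Appendix A. The main step goes from (3) to (4). A full length solution determines a linear form that equals $1$ on its own profiles. A determinant argument shows that the form is at least $1$ on the profiles of every other full length solution. Under (3), these turn out to be all the profiles, so none can be decomposed.

*Example 1.* The system $xz=zy\land xx=zw$ is not chain-free, and its first equation alone has infinite cut number. The whole system has the solutions
$$(x,y,z,w)=(ab,ba,a,bab)\quad\text{and}\quad(ab,ba,aba,b).$$
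Every length solution arises from one of them by substituting words for $a$ and $b$. The only profiles are $(1,1,0,2)$, $(1,1,1,1)$ and $(1,1,2,0)$. They are minimal, and $\kappa(\mathcal E)=4$.

*Example 2.* The equations $x_i^{N-1}=x_{i+1}$, for $1\le i\le e$, have a finite cut number of at least $(N-1)^e-1$. An exponential bound in Theorem 1 is thus unavoidable.

## 5 The Size of Stable Covers

A *stable cover* of $\Phi$ for $G$ is a set of stable refinements of $\mathsf{Lang}_\Phi$ that together contain all solutions. We allow arbitrary languages in its members. If the procedure of [5] is run to the end of every branch and terminates, its stable leaves form such a cover.

Let $\mathrm{cov}_G(m)\in\mathbb N\cup\{\infty\}$ be the least size of a stable cover, maximised over all constraints with system $\mathcal E$ whose automata have at most $m$ states each.

**Theorem 2.** *Fix a system and an inclusion graph $G$ of it.*

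1. *If $\kappa(G)$ is finite, then $\mathrm{cov}_G(m)=\Theta(m^{\kappa(G)})$. A regular cover of size $O(m^{\kappa(G)})$ can be computed in polynomial time.*
2. *If $\kappa(G)$ is infinite, then $\mathrm{cov}_G(m)\ge 2^{\Omega(m/\log m)}$.*

*Both lower bounds hold for deterministic input automata.*

The proof, in Appendix B, follows the idea of Section 2. The second bound holds for all large $m$ because, by Theorem 1(2), unboundedly many cuts always come with a family on which their number grows linearly.

*Example 3.* Let $G$ consist of one inclusion $s\subseteq t$ with nonempty sides. Then $\kappa(G)=|s|-1$. Suppose that the automata of $s$ each have one initial and one final state. Noodlification chooses a state of the automaton of $t$ at each inner border of $s$, which gives $O(m^{|s|-1})$ noodles. In the worst case, no stable cover is smaller by more than a constant factor.

## 6 Completeness of Refinement

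Call a string assignment $\nu$ contained in $\mathsf{Lang}$ *plausible* if $\nu(s)\in\mathsf{Lang}(t)$ and $\nu(t)\in\mathsf{Lang}(s)$ for every equation. A *refinement step* replaces a regular assignment by a finite set of regular refinements that together contain all its plausible string assignments.

Noodlification is such a step, whichever automata reduction it uses: the values that a plausible $\nu$ gives to the left-hand side are accepted by the product, and hence by some noodle. An arbitrary regular case split is also a step. Length reasoning and rewriting of the equations are not included.

A *refutation* of $\Phi$ is a finite tree of steps, starting from $\mathsf{Lang}_\Phi$, in which every branch ends with the empty set. A system is *refinement-complete* if every unsatisfiable constraint over it has a refutation. Chain-free systems are refinement-complete [5, Theorems 5–7].

**Theorem 3.**

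1. *A system with infinite cut number is not refinement-complete. This is witnessed by a constraint in which every language is $\{\epsilon\}$ or has the form $a^+(ba^+)^j$.*
2. *A single equation is refinement-complete if and only if it is chain-free.*

The proof is in Appendix C. For the first part, we show that completeness supplies the full length solutions required by Theorem 1(3). The second part also covers equations such as $xx=yy$, whose cut number is $0$. For these, the obstruction comes from finite groups.

## 7 Related Work

Stability, inclusion graphs and noodlification are due to Blahoudek et al. [5], and chain-freeness to Abdulla et al. [1]. Stabilisation was extended to length constraints in [6]. We know of no earlier lower bounds on the size of stable covers.

Hague et al. [10] prove regular constraint propagation complete for the orderable fragment. They also give an unsatisfiable constraint that it cannot refute even with regular case splits and Nielsen's rule. Their example uses languages similar to those in Theorem 3(1). Our theorem does not allow Nielsen's rule, but it applies to every system with infinite cut number and classifies all single equations.

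Barceló and Muñoz [4] study fixed equations with varying regular constraints. They obtain tractability for equations with finitely many most general solutions, and hardness for a particular equation. Anderson et al. [3] study patterns and powers accepted by automata. The two devices in our Appendix B, guessing states at the borders of factors and separating repeated blocks by a marker, are used in [3]. The counting argument is a variant of the fooling set method [9].

Lemma 2 below collects essentially known facts about principal solutions [12,14]. Saarela [16] and Holub and Žemlička [12] encode equations by polynomials to bound the size of independent systems. These polynomials are abelianised Fox derivatives [8]. We use the same encoding to compare different principal solutions of one system.

## 8 Conclusion and Future Work

For fixed constant-free equations, a finite cut number is the exact exponent of the worst-case number of stable cases. An infinite cut number forces both a nearly exponential lower bound and incompleteness of regular refinement.

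Two questions remain open. When the cut number is infinite, we have no upper bound on $\mathrm{cov}_G(m)$ and do not know whether it is always finite. For systems of several equations with finite cut number, we have not characterised refinement-completeness.

## A Proof of Theorem 1

### A.1 Principal Solutions

The cuts forced by $G$ divide each variable of positive length into nonempty *pieces*. For a vertex $s\subseteq t$, every occurrence of a piece in $s$ *faces* a sequence of consecutive whole pieces of $t$.

For the two-way graph, both sides are marked at the same points, so each occurrence faces exactly one piece. Let $\Gamma$ be the set of classes of pieces under the equivalence generated by facing. We treat these classes as letters. Pieces with the same letter have the same length.

Spelling out the pieces of each variable gives a solution $h\colon\mathbb X\to\Gamma^*$ of $\mathcal E$, the *principal solution* of $\ell$. Put $v_c=(|h(x)|_c)_{x\in\mathbb X}$ for $c\in\Gamma$.

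**Lemma 2.**

1. *Every letter of $\Gamma$ begins some $h(x)$ and ends some $h(x)$.*
2. *The words $h(x)$ generate the free group over $\Gamma$.*
3. *For $\mu\in\mathbb N^\Gamma$, we have $K(\sum_c\mu_cv_c)=\{v_c\mid\mu_c>0\}$.*

*Proof.* List the forced cuts in an order in which they are generated. Each is shown at a point which, on the other side of its equation, is a border or shows an earlier cut.

(1) Suppose that $c$ begins no $h(x)$, and take the earliest cut at which a piece with letter $c$ starts. At the point generating this cut, the facing piece also has letter $c$. It starts at a border or at an earlier cut, a contradiction. Last letters are symmetric.

(2) We show by induction that the prefix $w$ of $h(x)$ ending at a forced cut lies in the generated subgroup. The point generating the cut gives $h(u)w=h(u')w'$, where $u,u'$ are terms and $w'$ is empty or a prefix ending at an earlier cut. This proves the claim. Every letter is a quotient of two consecutive such prefixes, counting $\epsilon$ and $h(x)$ among them.

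(3) Give every piece with letter $c$ the new length $\mu_c$. Opposite atoms are then exactly the $j$-th atoms of facing pieces. Each atom class therefore consists of the $j$-th atoms of all pieces with one letter $c$, for some $1\le j\le\mu_c$. ∎

We use the following consequences.

**(P1)** We have $K(\ell)=\{v_c\mid c\in\Gamma\}$. Abelianising (2) shows that the matrix with columns $v_c$ has an integer left inverse. Thus the $v_c$ are linearly independent, and every integer vector in their span has integer coordinates with respect to them.

**(P2)** There are at most $n$ profiles. The number of pieces is $\sum_{v\in K(\ell)}|v|$, and it lies between $f(\ell)$ and $f(\ell)+n$.

**(P3)** By (3), $\ell'$ dominates $\ell$ exactly when $\ell$ is a sum of profiles of $\ell'$, with repetitions allowed.

**(P4)** Let $\nu$ be a solution of $\mathcal E$, over any alphabet, with lengths $\ell$. Each atom class carries a single letter. Hence, for every letter $c$, the vector $(|\nu(x)|_c)_x$ is a sum of profiles of $\ell$.

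*Proof of Lemma 1.* The first inequality holds because adding inclusions can only add forced cuts.

For the second, let $\mathcal E_0$ consist of the equations with both inclusions in $G$. By (P2) applied to $\mathcal E_0$, its atom classes have at most $f_G(\ell)+n$ atoms each.

The other vertices lie on no cycle. Number them $s_1\subseteq t_1,s_2\subseteq t_2,\dots$ so that $s_j$ and $t_i$ share no variable when $j\le i$, and add their equations to $\mathcal E_0$ in this order. When $s_i=t_i$ is added, the variables of $t_i$ are distinct and occur neither in $s_i$ nor in an earlier equation. Each atom of $t_i$ is thus attached to exactly one other atom, and no other classes merge. The largest class size grows by a factor of at most $1+|s_i|$.

Finally, by (P2), $f(\ell)$ is at most $n$ times the largest class size for $\mathcal E$. ∎

### A.2 Comparing Full Length Solutions

Variables that vanish on $C$ have no atoms or cuts, so we erase them for the rest of this appendix. Then $V$ is the whole real solution space of the length equations, and interior points of $C$, relative to $V$, are strictly positive. We assume $d\ge1$, since otherwise all four conditions are trivial.

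For a full $\ell$, let $\sigma_\ell$ be the linear form on $V$ that equals $1$ on each profile of $\ell$. It is well defined by (P1).

**Lemma 3.** *If $\ell$ and $\ell'$ are full, then $\sigma_{\ell'}(v)\ge1$ for all $v\in K(\ell)$.*

*Proof.* Let $\Lambda\cong\mathbb Z^d$ be the group of linear forms on $V$ that are integral on $V\cap\mathbb Z^{\mathbb X}$. Let $R$ be the ring of integer Laurent polynomials with monomials $T^\alpha$, $\alpha\in\Lambda$. Its units are the elements $\pm T^\alpha$.

Let $h$ be the principal solution of $\ell$. Write $[x]$ for the coordinate form of $x$, and $([c])_{c\in\Gamma}$ for the basis dual to $(v_c)_{c\in\Gamma}$. By (P1), this is a basis of $\Lambda$. Extending the brackets additively to words and sets, we have $[h(x)]=[x]$ and $\sigma_\ell=[\Gamma]$.

For a word $u$ over $\mathbb X$ or $\Gamma$, define a row vector $D(u)$ over $R$, indexed by that alphabet. Single symbols give the unit vectors, and
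$$D(uu')=D(u)+T^{[u]}D(u').$$
This rule extends to the free group, with $D(u^{-1})=-T^{-[u]}D(u)$.

Let $Q$ have the rows $D(s)-D(t)$, one per equation, and let $J$ have the rows $D(h(x))$, one per variable. Since $D(h(s))=D(s)J$, we have $QJ=0$. Setting all monomials to $1$ turns $Q$ into the matrix of the length equations. The kernel of $Q$ over the fraction field of $R$ therefore has dimension at most $d$.

The group elements $u$ for which $D(u)$ is an $R$-combination of the rows of $J$ form a subgroup. It contains every $h(x)$, and hence every letter by Lemma 2(2). So $J$ has a left inverse over $R$, and its $d$ columns form a basis of the kernel of $Q$.

The same holds for the matrix $J'$ built from the principal solution $h'$ of $\ell'$. Hence $J'=JU$ for an invertible matrix $U$. The two left inverses show that $U$ and $U^{-1}$ have entries in $R$. Thus there is one $\gamma\in\Lambda$ such that
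$$\det J'_I=\pm T^\gamma\det J_I\tag{1}$$
for every set $I$ of $d$ variables, where the subscript selects rows.

A monomial of the entry $J_{x,c}$ has the form $T^{[u]}$ with $h(x)=ucu'$. Both $[u]$ and $[x]-[c]-[u]=[u']$ are nonnegative on $K(\ell)$. Every monomial $T^\alpha$ of $\det J_I$ therefore satisfies
$$0\le\alpha(v)\le[I](v)-1\qquad\text{for all }v\in K(\ell).\tag{2}$$

By Lemma 2(1), choose $I$ so that the words $h'(x)$, $x\in I$, have distinct first letters. In the expansion of $\det J'_I$, exactly one product has exponent $0$, namely the one that selects the first letter in every row. So $T^0$ occurs in $\det J'_I$. By (1) and (2), $\gamma(v)\le0$.

Similarly, choose $I'$ with distinct last letters. Then $T^{[I']-\sigma_{\ell'}}$ occurs in $\det J'_{I'}$. By (1) and (2),
$$[I'](v)-\sigma_{\ell'}(v)-\gamma(v)\le[I'](v)-1 .$$
Hence $\sigma_{\ell'}(v)\ge1-\gamma(v)\ge1$. ∎

### A.3 The Four Conditions

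The implication from (1) to (2) is immediate.

*From (2) to (3).* Let $\ell,p$ be length solutions, and let $P\ge1$ bound the values of $p$ on all variables and sides. Choose $k$ such that $\ell'=k\ell+p$ satisfies $4P(f(\ell')+1)<k$. We show that $\ell'$ dominates $\ell$.

Each forced cut $(y,j)$ of $\ell'$ is generated at a point $\ell'(u)+i=\ell'(u')+j$. Here $u,u'$ are prefixes of the two sides, and $i$ is $0$ or the offset of an earlier cut. Thus $j\equiv i+p(u)-p(u')\pmod k$. By induction, both ends of every piece lie within $P(f(\ell')+1)<k/4$ of a multiple of $k$.

Write $\lfloor\cdot\rceil$ for rounding to the nearest integer. A piece from $i$ to $j$ then satisfies
$$\lfloor j/k\rceil-\lfloor i/k\rceil=\lfloor(j-i)/k\rceil .$$
The right-hand side is a natural number $\mu_c$ that depends only on the letter $c$ of the piece. Summing over the pieces of $x$ gives $\lfloor\ell'(x)/k\rceil=\ell(x)$. Hence $\ell=\sum_c\mu_cv_c$ is a sum of profiles of $\ell'$, and (P3) applies.

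The profiles of $\ell'$ also span $p=\ell'-k\ell$. Repeating the construction, with $p$ running through finitely many length solutions that span $V$, gives a full length solution dominating $\ell$.

*From (3) to (4).* Call the cone generated by the profiles of a full length solution a *cell*.

First, there are only finitely many cells. By (3), $C$ is generated by finitely many vectors $g_i$, each a profile of a full length solution. Let $v$ be a profile of any full $\ell'$, and write $v=\sum_i\alpha_ig_i$ with $\alpha_i\ge0$. Lemma 3 gives
$$1=\sigma_{\ell'}(v)\ge\sum_i\alpha_i,$$
so $|v|\le\max_i|g_i|$.

Second, every facet of a cell that meets the interior of $C$ can be crossed. Let $h$ be a principal solution defining the cell, and let the facet omit $v_c$. The facet contains a strictly positive vector, so every $h(x)$ contains a letter other than $c$. For $j\ge\max_x|h(x)|$, apply the free group homomorphism
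$$c\mapsto c^{-1},\qquad c'\mapsto c^jc'c^j\quad(c'\ne c).$$
After cancellation, the image of each $h(x)$ contains no inverse letters. We obtain another solution of $\mathcal E$ over $\Gamma$. Its letter counts are the vectors $v_{c'}$ for $c'\ne c$, together with
$$2j\sum_{c'\ne c}v_{c'}-v_c .$$
These $d$ vectors generate a cone with the same facet, on the opposite side of it. By (P4), the length vector of the new solution is full and its cell contains this cone.

Third, the cells cover $C$. This is clear if $d=1$. Otherwise, suppose that their union, which is closed and nonempty, misses a point of $C$. It then misses an open subset of the interior. Join a generic interior point of a cell to a generic point of this subset. The segment stays in the interior of $C$ and avoids the finitely many faces of cells of dimension at most $d-2$. Its last point in the union therefore lies in the relative interior of a facet. By the second step, the union contains a neighbourhood of that point, a contradiction.

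By (P1) and (P3), every length solution is now dominated by a full one. So every profile $v$ belongs to $K(\ell')$ for some full $\ell'$. By Lemma 3, $\sigma_{\ell'}$ is at least $1$ on all profiles, and hence on all nonzero length solutions. Since $\sigma_{\ell'}(v)=1$, the vector $v$ is minimal.

*From (4) to (1).* Pottier [15] proves that a minimal nonnegative integer solution $v$ of $Av=0$ satisfies $|v|\le(1+\max_i\sum_j|A_{ij}|)^{\operatorname{rank}A}$. Every profile therefore has $|v|\le B$, where $B=(N+1)^{|\mathcal E|}$. By (P2), $\kappa(\mathcal E)\le nB$.

*Complexity.* A length solution $v$ with a single atom class and $|v|>B$ is a non-minimal profile, so it certifies an infinite cut number. The atom classes are the orbits of polynomially many translations between integer intervals. The algorithm of Agol, Hass and Thurston [2] counts such orbits in time polynomial in the number of translations and the bit length of the endpoints. The certificate can thus be checked in polynomial time.

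It remains to find a short certificate when $\kappa(\mathcal E)=\infty$. Take a length solution with at least $j=nB+1$ forced cuts, and fix a derivation of the first $j$ of them. Their offsets are linear forms in the lengths, with integer coefficients of absolute value at most $jN$. The derivation gives $j$ distinct forced cuts for every length solution in which these offsets lie strictly inside their variables and keep their order within each variable.

These requirements form a feasible homogeneous system of linear equations and inequalities in $n$ nonnegative unknowns. Replace each strict inequality "$>0$" by "$\ge1$", take a vertex, and clear denominators. By Cramer's rule, this gives a length solution $\ell$ of polynomial bit length with $f(\ell)>nB$. By (P2), some profile $v\le\ell$ has $|v|>B$. By Lemma 2(3), $K(v)=\{v\}$, so $v$ has a single atom class. ∎

## B Proof of Theorem 2

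### B.1 The Upper Bound

Let $\kappa(G)$ be finite, and let $\mathcal A_x$ be the automaton of $x$. In this appendix, cuts and pieces are those forced by $G$.

The *pattern* of a length solution records the number of pieces of each variable. It also contains a rule $\pi\to\pi_1\cdots\pi_k$ whenever an occurrence of the piece $\pi$ on the left of an inclusion faces $\pi_1\cdots\pi_k$. There are finitely many patterns, and they do not depend on the automata. Discard those in which a variable $x$ with $\epsilon\notin\mathsf{Lang}_\Phi(x)$ has no pieces.

Choose a pattern and, for each cut of each variable $x$, a state of $\mathcal A_x$. There are $O(m^{\kappa(G)})$ choices. For a piece $\pi$ of $x$, let $S_\pi$ be the language of $\mathcal A_x$ between the states chosen at its ends. At the beginning and end of $x$, use the sets of initial and final states.

A rule with $k=1$ relates pieces of equal length, and a rule with $k\ge2$ leads to strictly shorter pieces. We can therefore define languages $W_\pi$ by induction on length. Consider all $\pi'$ reachable from $\pi$ by zero or more rules with $k=1$. Let $W_\pi$ be the intersection of their languages $S_{\pi'}$ and of the products $W_{\pi_1}\cdots W_{\pi_k}$ for their rules $\pi'\to\pi_1\cdots\pi_k$ with $k\ge2$. Then
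$$W_\pi\subseteq S_\pi,\qquad W_\pi\subseteq W_{\pi_1}\cdots W_{\pi_k}\quad\text{for every rule }\pi\to\pi_1\cdots\pi_k .$$

Let $\mathsf{Lang}(x)$ be the concatenation of the $W_\pi$ over the pieces of $x$. The first inclusion shows that $\mathsf{Lang}$ refines $\mathsf{Lang}_\Phi$, and the second that it is stable. Its automata are built by a bounded number of products and concatenations, so the construction takes polynomial time.

Given a solution $\nu$, choose the pattern of its lengths and the states of accepting runs on the words $\nu(x)$. By the same induction, the factor of $\nu(x)$ at each piece $\pi$ belongs to $W_\pi$. The constructed assignments therefore form a cover.

### B.2 The Lower Bounds

**Lemma 4.** *Let $\ell$ be a length solution with $k=f_G(\ell)\ge1$, and let $r\ge1$. There are deterministic automata with $O(|\ell|\,r\log(2k))$ states for which every stable cover has at least $r^k$ members.*

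*Proof.* We use the symbols $0,1,\#$. Encoding them by words of length two over $\{a,b\}$ changes only the constant factor.

Number the forced cuts $1,\dots,k$, increasing from left to right within each variable. Give them distinct binary codes $\langle e\rangle$ of length $\lceil\log_2(2k)\rceil$. For $\alpha\in\{1,\dots,r\}^k$, define the block
$$w_\alpha=\langle1\rangle^{\alpha_1}\cdots\langle k\rangle^{\alpha_k}\#.$$

The automaton of $x$ accepts only words in $(\{0,1\}^*\#)^{\ell(x)}$. On a word made of blocks $w_\alpha$, it checks, for each forced cut $e=(x,i)$, that blocks $i$ and $i+1$ contain equally many codes $\langle e\rangle$.

One counter with values at most $r$ suffices. In block $i$, the automaton first counts down on the code of $(x,i-1)$ and checks that the counter has reached zero. It then counts up on the code of $(x,i)$. A phase is omitted if the corresponding pair is not a forced cut. Besides the counter, a state stores the block number, the position within a code, and a constant number of bits. This gives the stated size.

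Each assignment $\nu_\alpha(x)=w_\alpha^{\ell(x)}$ is a solution. Suppose that a stable refinement $\mathsf{Lang}$ contains both $\nu_\alpha$ and $\nu_\beta$. Let $F$ be the set of cuts $(x,i)$ such that
$$w_\alpha^{\,i}\,w_\beta^{\,\ell(x)-i}\in\mathsf{Lang}(x).$$

Consider a vertex $s\subseteq t$ and an $F$-marked point $q$ of $s$. The word $w_\alpha^qw_\beta^{\ell(s)-q}$ belongs to $\mathsf{Lang}(s)$, and hence to $\mathsf{Lang}(t)$. Its factorisation along $t$ is unique, because every word of $\mathsf{Lang}(y)$ consists of exactly $\ell(y)$ blocks. Thus $q$ is $F$-marked in $t$.

It follows that $F$ contains every forced cut $e$. The automaton accepts the corresponding mixed word only if $\alpha_e=\beta_e$. Hence $\alpha=\beta$, and the $r^k$ solutions need distinct members of the cover. ∎

If $1\le\kappa(G)<\infty$, fix $\ell$ with $f_G(\ell)=\kappa(G)$ and take $r=\Theta(m)$. If $\kappa(G)=0$, note that any satisfiable constraint needs at least one member.

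If $\kappa(G)=\infty$, then Theorem 1(2) and Lemma 1 give $\ell,p$ with $f_G(j\ell+p)=\Omega(j)$. Also $f_G(j\ell+p)\le|j\ell+p|=O(j)$. Lemma 4 with $r=2$ gives automata with $O(j\log j)$ states that require $2^{\Omega(j)}$ members. Take $j=\Theta(m/\log m)$. ∎

## C Proof of Theorem 3

Call $\Phi$ *pseudo-satisfiable* if, for every morphism $\varphi$ from $\Sigma^*$ to a finite monoid, some $\nu$ contained in $\mathsf{Lang}_\Phi$ satisfies $\varphi(\nu(s))=\varphi(\nu(t))$ for all equations. This is the usual notion of solvability in the free profinite monoid.

**Lemma 5.** *A pseudo-satisfiable constraint has no refutation.*

*Proof.* Given a refutation, choose $\varphi$ recognising the languages of all sides at all its nodes, and take the corresponding $\nu$. If a node $\mathsf{Lang}$ contains $\nu$, then $\nu(s)\in\mathsf{Lang}(s)$ implies $\nu(t)\in\mathsf{Lang}(s)$, and symmetrically. So $\nu$ is plausible and is contained in a child of the node. This gives an infinite branch, a contradiction. ∎

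For a given $\varphi$, choose $\omega\ge1$ such that all $\omega$-th powers in the monoid are idempotent, and put $A=a^\omega$.

### C.1 Systems with Infinite Cut Number

Suppose that every unsatisfiable constraint over $\mathcal E$ with languages of the stated form has a refutation. We verify Theorem 1(3).

Let $\ell,p$ be length solutions with $\operatorname{supp}\ell\subsetneq\operatorname{supp}p$, where $\operatorname{supp}$ denotes the set of nonzero coordinates. Impose
$$x\in a^+(ba^+)^{\ell(x)}\quad\text{if }p(x)>0,\qquad x\in\{\epsilon\}\quad\text{otherwise}.$$
For any $\varphi$, assign $A(bA)^{\ell(x)}$ to the variables of the first kind. A side $s$ then has the image $\varphi(A(bA)^{\ell(s)})$ if $p(s)>0$, and $\varphi(\epsilon)$ otherwise. Both sides of each equation thus have the same image.

By Lemma 5 and our assumption, the constraint has a true solution. Let $\ell'$ be its length vector, which has the same support as $p$. The counts of $b$ in this solution form the vector $\ell$. By (P4) and (P3), $K(\ell)\subseteq K(\ell')$. The inclusion is strict because the support has grown.

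Now let $\ell$ be a nonzero length solution on an extreme ray of $C$. This ray begins a chain of faces of dimensions $1,\dots,d$. Faces of $C$ are obtained by setting coordinates to zero. Integer points in the relative interiors of these faces therefore have strictly increasing supports.

Applying the construction $d-1$ times along this chain gives a length solution that dominates $\ell$ and has at least $d$ profiles. It is full by (P1). Theorem 1 now shows that $\kappa(\mathcal E)$ is finite, which proves part (1).

### C.2 Single Equations

Chain-free equations are refinement-complete by [5]. For any other equation $s=t$, we construct an unsatisfiable but pseudo-satisfiable constraint. Variables not mentioned are constrained to $\{\epsilon\}$. We use the fact that two words satisfying a nontrivial constant-free equation in two variables commute [14].

*Case 1: some $x$ occurs on both sides, and some $y$ has $|s|_y\ne|t|_y$.* Take $y=x$ if $|s|_x\ne|t|_x$. The constraints $x,y\in a^+$ make the lengths of the sides differ. Assigning $A$ to these variables gives both sides the image $\varphi(A)$.

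*Case 2: every variable occurs equally often on both sides.* Let $x,y$ be the variables at the first position where $s$ and $t$ differ. Erasing the others leaves a nontrivial equation, with both variables on both sides. Its solutions commute, so $x\in\Sigma^*b\Sigma^*$ and $y\in a^+$ cannot both hold. Assigning $(AbA)^\omega$ to $x$ and $A$ to $y$ gives both sides the image $\varphi((AbA)^\omega)$.

*Case 3: the sides share no variable.* Since the equation is not chain-free, each side repeats a variable. Erasing the others leaves $x^i=y^j$ with $i,j\ge2$.

Choose a prime $q\equiv1\pmod{ij}$ and an element $\zeta\in\mathbb F_q^\times$ of order $ij$. Let $S$ be the permutation group on $\mathbb F_q$ generated by $\rho(z)=\zeta z$ and $\tau(z)=z+1$. Let $\psi\colon\Sigma^*\to S$ send $a$ to $\rho$, $b$ to $\tau$, and other letters to the identity. Impose the regular constraints
$$\psi(x)=\rho^j,\qquad\psi(y)=\tau\rho^i\tau^{-1}.$$
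Each of these two permutations has exactly one fixed point, and the points differ. They do not commute, so the constraint is unsatisfiable.

Given $\varphi$, let $M$ be the image of $(\varphi,\psi)$. Take a minimal subsemigroup $H\subseteq M$ whose projection $\pi\colon H\to S$ is onto. For every $z\in H$, the subsemigroups $zH$ and $Hz$ also project onto $S$. They therefore equal $H$, and $H$ is a group.

Let $P$ be a Sylow $q$-subgroup of the normal subgroup $\pi^{-1}(\langle\tau\rangle)$. Then $\pi(P)=\langle\tau\rangle$. By the Frattini argument, the normaliser of $P$ in $H$ projects onto $S$. Choose $g$ in this normaliser with $\pi(g)=\rho$. Since the order of $\rho$ is prime to $q$, replacing $g$ by a suitable power makes its order prime to $q$ without changing its image.

Conjugation by $g^{ij}$ acts on $P$, and acts trivially on $P/(P\cap\ker\pi)$. When a group of order prime to $q$ acts on a finite $q$-group, every fixed point in a quotient by an invariant normal subgroup lifts to a fixed point [13, Corollary 3.28]. Hence some $u\in P$ with $\pi(u)=\tau$ commutes with $g^{ij}$. Consequently,
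$$(g^j)^i=(ug^iu^{-1})^j .$$

Assign to $x$ and $y$ words whose images in $M$ are $g^j$ and $ug^iu^{-1}$. They satisfy the regular constraints, and the two sides have the same image under $\varphi$. The constraint is pseudo-satisfiable, and Lemma 5 completes the proof. ∎
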